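# How Many Grues Are There? Out-of-Distribution Generalization in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodman's "grue" riddle turns on our not knowing which predicates are basic. Aaronson, Lee and Li model this ignorance with *subspace juntas*. They show that a learned hypothesis generalizes out of distribution if neither it nor the ground truth depends on the directions that shifted. But the learner is not told which directions those are. We ask how many test labels it needs in order to find a hypothesis that generalizes.

Suppose the ground truth depends on $k$ directions in $\mathbb R^n$, and the shift is confined to $s$ directions that the ground truth ignores. If all these directions are coordinates, a number of labels independent of $n$ suffices. If they are arbitrary, we prove that with unlabeled test data the answer is $\Theta(\log n)$ when the other parameters are fixed. Earlier bounds were at least linear in $n$. The result covers halfspaces and all subspace juntas with bounded relevant variables, under a mild condition at the decision boundary.

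The reason is that any two distributions admit only polynomially many substantially different explanations of this kind. We prove this by convex geometry, although the distributions themselves need not be log-concave or even continuous.

## 1 Introduction

In 1620, Francis Bacon advised that when rival explanations fit everything seen so far, one should look for a "crucial instance" on which they disagree. This advice is useful only if there are not too many rivals. Goodman [Goo55] showed how to manufacture them at will. Emeralds might be green, or they might be *grue*: green until some date and blue afterward. Simplicity does not settle the matter, since a change of vocabulary makes either hypothesis the simple one.

Aaronson, Lee and Li [ALL26] turned this riddle into a theory of out-of-distribution (OOD) generalization. They study sparse hypotheses, which depend on $k$ of the $n$ features. They also study subspace juntas $x\mapsto g(Wx)$ with $W\in\mathbb R^{k\times n}$, which are sparse after a linear change of vocabulary. In both cases, a consistent hypothesis $h$ generalizes if the training and test distributions overlap on everything used by $h$ or by the ground truth $f$.

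The condition mentions $h$, so different consistent hypotheses survive different shifts. Suppose two sensors always agree during training, and one of them later breaks. A classifier that reads the first is as simple as one that reads the second, and it may take a test label to tell which to trust. This suggests a quantitative form of the riddle.

**Question.** *Suppose the shift affects only a few unknown directions, all irrelevant to the ground truth. How many substantially different hypotheses remain possible, and how many test labels are needed to choose among them?*

Without a distinguished basis, one might expect $2^{\Omega(n)}$ hypotheses and $\Omega(n)$ labels, since even a single direction has $n-1$ degrees of freedom. We show that the truth is exponentially smaller.

### 1.1 Our Approach

An *explanation* consists of a hypothesis $g(Wx)$ that fits the training distribution, together with a subspace $U\subseteq\ker W$ modulo which the two distributions overlap. It asserts that a typical test point is a training point displaced along $U$.

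Take $N$ explanations. If $W_i$ barely registers the displacements proposed by explanation $j$, then explanations $i$ and $j$ agree on the test distribution. So a large family of rivals needs many distinguishable directions of displacement. When the relevant variables are bounded, all these displacements take place inside a single convex body,
$$K=\{x:\|W_ix\|_\infty\le1\text{ for all }i\}.$$

In how many distinguishable directions can one distribution on a convex body be spread out? The uniform distribution on the cube is spread along all $n$ axes. Our main lemma says that, up to a polynomial, no body does better. To prove it, we build a log-concave density on $K$ whose covariance controls most displacements of *every* distribution on $K$. We then compare that density to a Gaussian.

For halfspaces we do not have to assume boundedness. A test point on which two explanations disagree is trapped between a positive and a negative training point, and this supplies the convex body.

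### 1.2 Our Results

The table gives the number of test labels as a function of $n$, with the other parameters fixed.

| Setting | Test labels | Result |
|---|---|---|
| Known basis | $O(1)$ | Theorem 2 |
| Unknown basis, with unlabeled test data | $\Theta(\log n)$ | Theorems 3 and 4 |
| Unknown basis, $\mathrm{poly}(n)$ training examples, no unlabeled test data | $\Omega(n/\log^2n)$ | Claim 1 |
| Unknown basis, shift of unrestricted dimension | $\Omega(n)$ | Theorem 4 |

**Subspace juntas.** Our main result, Theorem 3, uses no test labels to produce a list of $n^{O(1)}$ hypotheses, one of which generalizes. The inner function $g$ is arbitrary, and the hypothesis class may have infinite VC-dimension. If the true explanation has a description of polynomial length, then polynomially many training examples and unlabeled test examples suffice to find the list.

**Halfspaces.** Here the score $w\cdot x$ may have arbitrary tails. The label bound depends only polylogarithmically on the ratio between a high and a low quantile of $|w\cdot x|$.

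**Lower bounds.** We show that $\Omega(s\log(n/s))$ labels are necessary, even for a learner that knows the training distribution and the test marginal exactly.

Our results concern the realizable setting and are statistical. We make no claim about running time.

## 2 Related Work

Transfer learning theory bounds the value of test labels using the complexity of the hypothesis class. Hanneke and Kpotufe [HK19] give minimax rates in terms of a transfer exponent. In our setting, hypotheses can agree on the training distribution and disagree on the test distribution. The exponent is then infinite, and the rate reduces to the usual VC bound, which is linear in $n$ for halfspaces.

The closest work we know is that of Bhattacharjee, Rittler and Chaudhuri [BRC24], who spend test labels on choosing a feature map. Their bound is governed by a "distance dimension," which they bound by $k\log n$ for coordinate projections and by $n^2$ for linear maps. They do not assume that the shift is low-dimensional. Theorem 4 shows that in our setting a linear dependence on $n$ is unavoidable without that assumption. Shifts involving few *coordinates* have been studied in other forms, for example in [CZZ22].

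Training several hypotheses and choosing among them with a few test labels was proposed as a practical method by Lee, Yao and Finn [LYF22]. Using unlabeled data to shrink a class to a small cover is the approach of Balcan and Blum [BB10]. Our contribution is the bound on the size of the cover.

Finally, our proof uses the Gaussian comparison theorem of Bizeul and Klartag [BK25]. Its sharp form [Biz26] rests on work of Chen and Klartag [CK26] and Letwin [Let26]. Our auxiliary density solves the optimality equation of an entropy problem of Brascamp–Lieb type (compare [CC09]), and we find it by an iteration in the style of Blahut and Arimoto. A related passage from many directions inside a convex body to a Gaussian bound appears in vector balancing [DNTT18].

## 3 Preliminaries

**Notation.** As in [ALL26], $\mathcal D$ and $\mathcal D'$ are the labeled training and test distributions, with input marginals $\mathcal D_x$ and $\mathcal D'_x$. For a set of coordinates or a subspace $A$, the corresponding projected marginals are $\mathcal D_A$ and $\mathcal D'_A$. Throughout, $n\ge2$, $k,s\ge1$, and $\epsilon,r,\gamma\in(0,1]$. The letter $C$ denotes universal constants.

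**Definition 1** (Weight ratio [BSU12]). For distributions $P,P'$ on the same space,
$$\rho_{P,P'}(\epsilon)=\inf_{E:\,P'(E)\ge\epsilon}\frac{P(E)}{P'(E)}.$$

In particular, if $\rho_{P,P'}(\epsilon)\ge r$, then
$$P(E)<r\epsilon\quad\Longrightarrow\quad P'(E)<\epsilon. \tag{1}$$

**Lemma 1.** *Suppose a list of $N$ hypotheses contains one with test error at most $8\epsilon$. Choose a member with the fewest mistakes on $C\log(2N/\delta)/\epsilon$ fresh labeled test examples. With probability at least $1-\delta$, it has test error at most $10\epsilon$.*

*Proof.* By the multiplicative Chernoff bound and a union bound, the good member has empirical error below $9\epsilon$, and every member with error above $10\epsilon$ has empirical error above $9\epsilon$. ∎

**Theorem 1** ([BK25]; in this form, [Biz26, Theorem 1.2]). *Let $Z$ have a log-concave density on $\mathbb R^d$, and let $\Gamma$ be a centered Gaussian with the same covariance. Then for every norm,*
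$$\mathbb E\|\Gamma\|\le C\sqrt{\log(d+1)}\;\mathbb E\|Z-\mathbb EZ\|.$$

The cited statement is for isotropic $Z$, and this version follows by an affine change of variables. We also use three classical facts:

- *Prékopa's theorem:* marginals of log-concave functions are log-concave.
- *Pinsker's inequality:* $\mathrm{KL}\ge2\,\mathrm{TV}^2$.
- *Sudakov's inequality:* if centered jointly Gaussian variables $Y_1,\dots,Y_M$ are pairwise at least $\theta$ apart in $L^2$, then $\theta\sqrt{\log M}\le C\,\mathbb E\max_iY_i$.

## 4 Sparse Hypotheses

We begin with a known basis, where the answer follows from the classical method of representative families [Bol65, Mon85]. Let $\hat{\mathcal H}_k$ consist of the hypotheses that apply a member of a base class $\mathcal H_k$ to $k$ of the $n$ features. Write $\mathrm{Feat}(h)$ for the features on which $h$ depends.

**Theorem 2.** *Let $f\in\hat{\mathcal H}_k$ label both distributions. Suppose there is an unknown set $B$ of at most $s$ features, disjoint from $\mathrm{Feat}(f)$, such that $\rho_{\mathcal D_A,\mathcal D'_A}(\epsilon)\ge r$ for $A=[n]\setminus B$. From*
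$$O\!\left(\frac{\mathrm{VCdim}(\mathcal H_k)+k\log n}{r\epsilon}\log\frac1{\delta r\epsilon}\right)$$
*training examples, one can form a list of at most $\binom{k+s}{k}$ hypotheses that, with probability at least $1-\delta$, contains one with test error at most $\epsilon$.*

*Proof.* Say that $h$ *avoids* a set if $\mathrm{Feat}(h)$ is disjoint from it. Take a minimal list of consistent hypotheses with the following property: every set of at most $s$ features that is avoided by some consistent hypothesis is avoided by a member of the list.

By minimality, each member $h$ avoids a set $B_h$, of size at most $s$, that no other member avoids. Thus $\mathrm{Feat}(h)\cap B_{h'}=\emptyset$ exactly when $h=h'$. Bollobás's set-pairs inequality says that such a system has at most $\binom{k+s}{k}$ pairs.

Since $f$ is consistent and avoids $B$, some member $h$ avoids $B$. The weight ratio on $\mathrm{Feat}(h)\cup\mathrm{Feat}(f)$ is then at least $r$. By [ALL26, Theorem 4], at the stated sample size and confidence, every consistent hypothesis with this property has test error at most $\epsilon$. ∎

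This argument does not extend to subspaces. Even in the plane, there are infinitely many pairs $(w_i,u_i)$ such that $w_i\cdot u_j=0$ exactly when $i=j$. Any bound must therefore use the distributions.

## 5 Subspace Juntas

**Definition 2.** A *model* is a triple $(g,W,U)$, where $g:\mathbb R^k\to\{0,1\}$ is Borel, $W\in\mathbb R^{k\times n}$, and $U\subseteq\ker W$ is a subspace of dimension at most $s$. Its hypothesis is $h(x)=g(Wx)$. A point $x$ is *borderline* if $g$ is nonconstant on the open $\ell_\infty$ ball of radius $\gamma$ around $Wx$.

**Definition 3.** A model is an *explanation* if:

- **(E1)** $\mathrm{err}_{\mathcal D}(h)=0$.
- **(E2)** $\rho_{\mathcal D_A,\mathcal D'_A}(\epsilon)\ge r$ for $A=U^\perp$.
- **(E3)** The borderline points have probability at most $\epsilon$ under $\mathcal D'_x$.
- **(E4)** $\Pr[\|Wx\|_\infty>1]\le\alpha$ under both $\mathcal D_x$ and $\mathcal D'_x$.

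We consider two cases, each with its own tail allowance $\alpha$ and exponent $\kappa$.

- In the **bounded case**, $g$ is arbitrary, and
$$\alpha=0,\qquad \kappa=\frac{ks^2}{(r\epsilon\gamma)^2}.$$
- In the **halfspace case**, $h(x)=\mathbf 1\{w\cdot x\ge0\}$, and
$$\alpha=\frac{r\epsilon}{16s},\qquad \kappa=\frac{s^2T^3}{(r\epsilon)^2},\qquad T=\left\lceil\log_2\frac{4s}\gamma\right\rceil.$$

For a halfspace, borderline means $|w\cdot x|<\gamma$. After $w$ is rescaled, every halfspace whose boundary has test probability zero satisfies (E3) and (E4) for some $\gamma>0$. Note that $\gamma$ is not a Euclidean margin. We assume nothing about $\|x\|$ or $\|w\|$, and Definition 3 is invariant under invertible linear changes of basis.

**Theorem 3.** *In either case, let $N=\lceil n^{C\kappa}\rceil$.*

1. *Given $\mathcal D$ and $\mathcal D'_x$, there is a list of fewer than $N$ hypotheses such that every explanation disagrees with some member on at most a $7\epsilon$ fraction of $\mathcal D'_x$.*
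2. *Suppose the test labels are given by some explanation. Then a learner given $\mathcal D$, $\mathcal D'_x$ and*
$$O\!\left(\frac{\kappa\log n+\log(1/\delta)}{\epsilon}\right)$$
*labeled test examples achieves test error at most $10\epsilon$ with probability at least $1-\delta$.*
3. *If that explanation lies in a known finite class $\mathcal P$ of models, then part 2 still holds when $\mathcal D$ and $\mathcal D'_x$ are replaced by*
$$m=O\!\left(\frac{s^2\,\bigl(N\log(N|\mathcal P|)+\log(1/\delta)\bigr)}{(r\epsilon)^2}\right)$$
*samples from each.*

For discrete features in a hidden basis, (E3) and (E4) hold automatically.

**Corollary 1.** *Suppose the assumptions of Theorem 2 hold for integer features $z\in\{-\Lambda,\dots,\Lambda\}^n$, but the learner sees only $x=Mz$ for an unknown invertible matrix $M$. Given $\mathcal D$ and $\mathcal D'_x$, it achieves test error at most $10\epsilon$ with probability $0.99$ from $O(ks^2\Lambda^2r^{-2}\epsilon^{-3}\log n)$ test labels.*

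*Proof.* Let $W$ consist of the relevant rows of $M^{-1}$, divided by $\Lambda$. Let $g$ round to the nearest point of the rescaled feature grid and apply the ground truth. Let $U=M\,\mathrm{span}\{e_i:i\in B\}$. This is an explanation in the bounded case, with $\gamma=1/(2\Lambda)$. ∎

### 5.1 Displacements in a Convex Body

The following lemma is the main step. Its statement involves no distribution, and the number of colors does not depend on $|V|$ or $N$.

**Lemma 2.** *Let $V$ be a finite set of linear functionals on $\mathbb R^n$, and let $K=\{x:|v(x)|\le1\text{ for all }v\in V\}$. Let $U_1,\dots,U_N$ be any number of subspaces of dimension at most $s$, and let $\eta,\beta\in(0,1]$. There are closed sets $G_1,\dots,G_N\subseteq K$ and a coloring of $V$ with at most $n^{Cs^2/(\eta\beta)^2}$ colors such that:*

*(a) Every $x\in K$ belongs to all but at most $\eta N$ of the sets $G_j$.*

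*(b) If $x,x'\in G_j$ and $x-x'\in U_j$, then $|(v-v')(x-x')|\le\beta$ whenever $v$ and $v'$ have the same color.*

*Proof.* We may pass to the quotient by the common kernel of $V$ and pull the sets back afterward. So assume that $\|x\|=\max_{v\in V}|v(x)|$ is a norm on $\mathbb R^d$, where $1\le d\le n$. (The case $d=0$ is trivial.) Let $\Omega$ be the interior of $K$, and let $s_j=\dim U_j$. For a bounded function $\varphi\ge0$ that vanishes outside $\Omega$, write
$$\varphi_j(z)=\int_{U_j}\varphi(z+u)\,du,$$
with $\varphi_j=\varphi$ if $U_j=\{0\}$.

**Step 1: A log-concave density adapted to the subspaces.** Set $\omega=d/(d+1)$, and consider the map
$$\Phi\varphi=\mathbf 1_\Omega\cdot\prod_{j=1}^N\varphi_j^{\,\omega/N}.$$
It is monotone, and it preserves log-concavity by Prékopa's theorem.

Let $\varphi^+=b\,\mathbf 1_\Omega$. The sections of $K$ have bounded volume and $\omega<1$, so $\Phi\varphi^+\le\varphi^+$ for large $b\ge1$.

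Let $\varphi^-=\tau(1-\|z\|)^{sd}\,\mathbf 1_\Omega$. Integrating only over $\|u\|\le(1-\|z\|)/2$ gives
$$\varphi^-_j(z)\ge c\tau(1-\|z\|)^{s(d+1)}\qquad(z\in\Omega),$$
where $c>0$ does not depend on $\tau$, $z$ or $j$. Hence $\Phi\varphi^-\ge(c\tau)^\omega(1-\|z\|)^{sd}\,\mathbf 1_\Omega\ge\varphi^-$ for small $\tau\in(0,1]$.

The iterates $\Phi^t\varphi^+$ therefore decrease and stay above $\varphi^-$. Their limit is log-concave, and it is a fixed point of $\Phi$ by dominated convergence. Normalize it to a probability density $\pi$. Taking logarithms in the fixed-point equation gives a constant $c_0$ such that
$$\frac1d\log\pi(z)+\frac1N\sum_j\log\frac{\pi(z)}{\pi_j(z)}=c_0\qquad\text{for all }z\in\Omega. \tag{2}$$
On $\Omega$, the functions $\pi$ and $\pi_j$ are bounded above, and bounded below by a positive multiple of a power of $1-\|z\|$. Their logarithms are thus integrable on $\Omega$, which justifies the integrations below.

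**Step 2: The sets $G_j$.** Let $Z\sim\pi$ and $a=\eta/(128s)$. For $x\in K$, let $p^x$ be the density of $(1-a)Z+ax$. By convexity, it vanishes outside $\Omega$. Define
$$q^{x,j}=p^x_j\cdot\frac{\pi}{\pi_j}$$
on $\Omega$, and set it to zero elsewhere. This is a probability density. It has the same marginal modulo $U_j$ as $p^x$, and the same conditional distributions along $U_j$ as $\pi$. Let
$$G_j=\{x\in K:\mathrm{TV}(p^x,q^{x,j})\le1/8\}.$$
Both densities depend continuously on $x$ in $L^1$, so $G_j$ is closed.

Put $\tilde z=(z-ax)/(1-a)$. Then
$$p^x(z)=(1-a)^{-d}\pi(\tilde z),\qquad p^x_j(z)=(1-a)^{s_j-d}\pi_j(\tilde z).$$
Let $\bar s$ be the average of the $s_j$. Wherever $p^x(z)>0$, equation (2) at $\tilde z$ gives
$$\frac1d\log p^x(z)+\frac1N\sum_j\log\frac{p^x(z)}{p^x_j(z)}=c_0+(1+\bar s)\log\frac1{1-a}.$$
Subtract equation (2) at $z$, and integrate against $p^x$. We obtain
$$\frac1d\mathrm{KL}(p^x\,\|\,\pi)+\frac1N\sum_j\mathrm{KL}(p^x\,\|\,q^{x,j})=(1+\bar s)\log\frac1{1-a}\le4sa=\frac\eta{32}.$$
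All the divergences are nonnegative. If $x\notin G_j$, then $\mathrm{KL}(p^x\|q^{x,j})>1/32$ by Pinsker's inequality. This proves (a).

**Step 3: The covariance of $Z$ controls displacements.** Suppose $x,x'\in G_j$ and $x-x'\in U_j$. Then $p^x$ and $p^{x'}$ are translates along $U_j$. It follows that $q^{x,j}=q^{x',j}$, and so $\mathrm{TV}(p^x,p^{x'})\le1/4$.

For any linear functional $v$, let $\sigma(v)$ be the standard deviation of $v(Z)$. Under $p^x$ and $p^{x'}$, the means of $v$ differ by $a|v(x-x')|$, and both standard deviations are at most $\sigma(v)$. If the means differed by more than $4\sigma(v)$, Chebyshev's inequality would give disjoint intervals around them, each with probability at least $3/4$ under its own density. The total variation distance would then be at least $1/2$. Therefore
$$|v(x-x')|\le4\sigma(v)/a\qquad\text{for every linear functional }v. \tag{3}$$

**Step 4: The coloring.** Let $\Gamma$ be a centered Gaussian with the covariance of $Z$. Since $\|Z-\mathbb EZ\|\le2$, Theorem 1 gives
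$$\mathbb E\max_{v\in V}v(\Gamma)\le C\sqrt{\log n}.$$
Let $\theta=a\beta/8$. By Sudakov's inequality, a maximal subset of $V$ that is $\theta$-separated in the norm $\sigma$ has at most $n^{C/\theta^2}$ members. Color each $v\in V$ by a member within distance $\theta$. Functionals of the same color satisfy $\sigma(v-v')\le a\beta/4$, so (3) gives (b). ∎

### 5.2 Counting Explanations

To obtain sample bounds, we keep track of the events on which overlap is used. A *test* for a model $(g,W,U)$ is a set
$$E=\mathbb R^n\setminus(B+U),$$
where $B$ is Borel. Such a set is determined by the projection onto $U^\perp$. It is universally measurable, so (1) applies to it. Given distributions $\mu,\nu$ on $\mathbb R^n$, the model *passes* the test if
$$\mu(E)\le r\epsilon/2\quad\Longrightarrow\quad\nu(E)\le2\epsilon.$$

**Lemma 3.** *In either case, let $N=\lceil n^{C\kappa}\rceil$. To every $N$-tuple of models one can assign at most $N^{N+1}$ tests, each for one model in the tuple, with the following property. Suppose $\mu,\nu$ are distributions such that:*

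- *the hypotheses $h_1,\dots,h_N$ agree $\mu$-almost everywhere;*
- *each model's borderline points have $\nu$-probability at most $2\epsilon$;*
- *each event $\{\|W_jx\|_\infty>1\}$ has probability at most $2\alpha$ under both $\mu$ and $\nu$;*
- *all the assigned tests are passed.*

*Then $\nu(h_i\ne h_j)\le7\epsilon$ for some $i\ne j$.*

In both proofs, $S$ denotes the set on which all $N$ hypotheses agree, so $\mu(S)=1$. We fix one choice of sets and coloring for each input to Lemma 2.

*Proof in the bounded case.* Apply Lemma 2 to all rows of all the matrices $W_j$, with $\eta=r\epsilon/8$ and $\beta=\gamma/2$. Let $\chi$ be the bound on the number of colors. Assign to model $j$ the test
$$E_j=\mathbb R^n\setminus\bigl((G_j\cap S)+U_j\bigr).$$

Since $\alpha=0$, both distributions are supported on $K$. By (a), $\sum_j(\mu+\nu)(K\setminus G_j)\le2\eta N$. So at least half of the indices satisfy
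$$(\mu+\nu)(K\setminus G_j)\le r\epsilon/2.$$
Our choice of $N$ ensures that $N>2\chi^k$. Hence there are two such indices $i\ne j$ for which corresponding rows of $W_i$ and $W_j$ have the same color. We have $\mu(E_j)\le r\epsilon/2$, and therefore $\nu(E_j)\le2\epsilon$.

Let $x'\in G_j\setminus E_j$. There is some $x\in G_j\cap S$ with $x-x'\in U_j$. Since $W_j$ vanishes on $U_j$, part (b) gives
$$\|W_i(x-x')\|_\infty=\|(W_i-W_j)(x-x')\|_\infty\le\gamma/2.$$
Unless $x'$ is borderline for model $i$, it follows that
$$h_i(x')=h_i(x)=h_j(x)=h_j(x').$$
Thus $\nu(h_i\ne h_j)\le\epsilon/2+2\epsilon+2\epsilon\le7\epsilon$. ∎

*Proof in the halfspace case.* We apply Lemma 2 for $T$ rounds, halving the scale each time. Write $\|x\|_F=\max_{i\in F}|w_i\cdot x|$ and $R_t=2s\cdot2^{-t}$. We construct index sets $[N]=F_0\supseteq\dots\supseteq F_T$ and, for $j\in F_t$, Borel sets $B_j^0\supseteq\dots\supseteq B_j^t$.

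At stage $t$, for $j\in F_t$, call $x$ a *$j$-partner* of $x'$ if
$$x\in B_j^t\cap S,\qquad x'\in B_j^t,\qquad x-x'\in U_j.$$
Call $x'$ *contested* if it has an $i$-partner and a $j$-partner for some $i,j\in F_t$ with $h_i(x')\ne h_j(x')$. We maintain two properties.

- **(I)** If $x$ is any partner of a contested point $x'$, then $\|x-x'\|_{F_t}\le R_t$.
- **(II)** For every $j\in F_t$, we have $(\mu+\nu)(\mathbb R^n\setminus B_j^t)\le(1+t/T)\,r\epsilon/4$.

**The initial stage.** Fix $j$, and consider the restrictions of $w_1,\dots,w_N$ to $U_j$. Among them, choose a basis of their span with the largest absolute determinant, and let $I_j$ be its index set. Then $|I_j|\le s$. By Cramer's rule, every restriction is a combination of the chosen ones with coefficients in $[-1,1]$. Set
$$B_j^0=\{x:|w_i\cdot x|\le1\text{ for all }i\in I_j\}.$$
If $x,x'\in B_j^0$ and $x-x'\in U_j$, then $\|x-x'\|_{[N]}\le2s$, which gives (I). The complement of $B_j^0$ has $(\mu+\nu)$-measure at most $4s\alpha=r\epsilon/4$, which gives (II).

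**Contested points are bounded.** Suppose (I) holds at stage $t$, and let $x'$ be contested. A $j$-partner of $x'$ lies in $S$ and has the same value of $h_j$ as $x'$. So $x'$ has a partner $x^+$ that all the hypotheses label $1$, and a partner $x^-$ that they all label $0$. For every $l\in F_t$,
$$-R_t\le w_l\cdot x^+-R_t\le w_l\cdot x'\le w_l\cdot x^-+R_t\le R_t.$$
Thus
$$\|x'\|_{F_t}\le R_t, \tag{4}$$
and by (I), every partner of $x'$ lies in $K_t=\{x:\|x\|_{F_t}\le2R_t\}$.

**One round.** Apply Lemma 2 to the functionals $w_j/(2R_t)$ and the subspaces $U_j$ for $j\in F_t$, with $\eta=r\epsilon/(16T)$ and $\beta=1/4$. The body is $K_t$. Let $\chi$ be the bound on the number of colors.

By (a), at least half of the indices $j\in F_t$ satisfy $(\mu+\nu)(K_t\setminus G_j)\le r\epsilon/(4T)$. Let $F_{t+1}$ be a largest color class among these indices, so that $|F_{t+1}|\ge|F_t|/(2\chi)$. Set
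$$B_j^{t+1}=B_j^t\setminus(K_t\setminus G_j).$$
This preserves (II).

To check (I), let $x$ be a $j$-partner of a contested point $x'$ at stage $t+1$. The same was true at stage $t$, so both points lie in $K_t$. Both also lie in $B_j^{t+1}$, and hence in $G_j$. For every $l\in F_{t+1}$, part (b) gives
$$|w_l\cdot(x-x')|=|(w_l-w_j)\cdot(x-x')|\le2R_t/4=R_{t+1}.$$

**The final stage.** Our choice of $N$ ensures that $N\ge2(2\chi)^T$, so $F_T$ contains two distinct indices. For each $j\in F_T$, use the test
$$E_j=\mathbb R^n\setminus\bigl((B_j^T\cap S)+U_j\bigr).$$
By (II), $\mu(E_j)\le r\epsilon/2$, so $\nu(E_j)\le2\epsilon$. Every point of $B_j^T\setminus E_j$ has a $j$-partner. The points without one therefore have $\nu$-probability at most $5\epsilon/2$.

Take distinct $i,j\in F_T$. A point of disagreement between $h_i$ and $h_j$ that has both partners is contested. By (4), it satisfies $|w_i\cdot x'|\le R_T<\gamma$, so it is borderline for model $i$. Hence
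$$\nu(h_i\ne h_j)\le5\epsilon/2+5\epsilon/2+2\epsilon=7\epsilon.$$

The sets $E_j$ depend on $\mu$ and $\nu$ only through the chain $F_0\supseteq\dots\supseteq F_T$. We assign to the tuple the tests arising from every possible chain. There are at most $N(T+1)^N\le N^{N+1}$ of them. ∎

### 5.3 Proof of Theorem 3

For part 1, take $\mu=\mathcal D_x$ and $\nu=\mathcal D'_x$. By (1), an explanation passes every test for it. By Lemma 3, any family of explanations with pairwise disagreement above $7\epsilon$ has fewer than $N$ members. A maximal such family is the required list. Part 2 follows from Lemma 1.

For part 3, let $\mu$ and $\nu$ be the empirical input distributions of the two samples. Consider the following events:

- the tests assigned to all $N$-tuples from $\mathcal P$, of which there are at most $|\mathcal P|^NN^{N+1}$;
- the disagreement sets of all pairs from $\mathcal P$;
- the events in (E3) and (E4) for the true explanation.

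By Hoeffding's inequality and our choice of $m$, with probability at least $1-\delta/2$ all their empirical probabilities are within $r\epsilon/(16s)$ of the true ones. Assume that this holds.

Keep a model in $\mathcal P$ if it fits the training sample, satisfies the second and third conditions of Lemma 3, and passes every test assigned to it in any tuple.

The true explanation is kept. It fits the sample, and it meets the two probability conditions by our accuracy bound (when $\alpha=0$, the tail condition holds almost surely). It also passes its tests: if $\mu(E)\le r\epsilon/2$, then $\mathcal D_x(E)<r\epsilon$, so $\mathcal D'_x(E)<\epsilon$ by (1), and so $\nu(E)\le2\epsilon$.

Take a maximal family of kept models with pairwise $\nu$-disagreement above $7\epsilon$. By Lemma 3, it has fewer than $N$ members. One of them is within $7\epsilon$ of the truth under $\nu$, and hence within $8\epsilon$ under $\mathcal D'_x$. Lemma 1, with failure probability $\delta/2$, completes the proof. ∎

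## 6 Lower Bounds

We now show that the logarithm in Theorem 3 is necessary. The instances below belong to both the bounded case and the halfspace case.

**Theorem 4.** *Let $Q=\lfloor(n-1)/s\rfloor\ge16$. There are distributions $\mathcal D,\mathcal D'_x$ and a family of halfspace explanations, with $r=1/2$, $\gamma=1/3$, $\alpha=0$ and any $\epsilon$, such that:*

1. *Any list of functions that approximates every member to within $1/16$ under $\mathcal D'_x$ has size at least $Q^{s/2}$.*
2. *Any learner that achieves test error at most $1/16$ with probability at least $1/2$ for every member needs at least $\frac s2\log_2Q-1$ test labels. This holds even if it knows $\mathcal D$ and $\mathcal D'_x$ and chooses its label queries adaptively.*

*Proof.* Write $x=(x_0,\xi)$ with $\xi\in\mathbb R^{s\times Q}$, padding with zeros to dimension $n$. To draw $\xi$, choose a uniformly random row, fill it with independent random signs, and set the other rows to zero. A test input is $(0,\xi)$. A training input is $(2y,\xi)$ for an independent random sign $y$, and its label is $\mathbf 1\{y=1\}$.

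For $J\in[Q]^s$, define
$$z_J=x_0+\sum_{i=1}^s\xi_{i,J_i},\qquad w_J\cdot x=\frac{z_J}3,\qquad U_J=\mathrm{span}\{e_0-e_{i,J_i}:i\in[s]\}.$$
Then $w_J$ vanishes on $U_J$. Under both distributions $|z_J|\in\{1,3\}$, and in training $z_J$ has the sign of $y$. This gives (E1), (E3) and (E4).

For (E2), take a test input with nonzero row $i$, and add $2\xi_{i,J_i}(e_0-e_{i,J_i})\in U_J$ to it. This flips one sign and sets $x_0=\pm2$. The map is injective, and it sends each test input to a training input with half its probability. So every $U_J$-invariant event has training probability at least half its test probability.

The hypotheses for $J$ and $J'$ disagree with test probability $d_H(J,J')/(2s)$, where $d_H$ is Hamming distance. If one function is within $1/16$ of both, then $d_H(J,J')\le s/4$. A single function therefore approximates at most $2^sQ^{s/4}\le Q^{s/2}$ of the $Q^s$ members. This proves part 1.

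For part 2, choose $J$ uniformly. Fix the learner's randomness and all its data other than the test labels, which are together independent of $J$. With $\ell$ labels, the learner then has at most $2^\ell$ possible outputs. It succeeds with probability at most $2^\ell Q^{-s/2}$. ∎

In the coordinates $(z_J,\xi)$, all features lie in $\{-3,\dots,3\}$, the ground truth reads one feature, and the shift is confined to $s$ others. So the lower bound applies to Corollary 1 as well. Hiding the basis raises the number of test labels from $O(1)$ to exactly $\Theta(\log n)$.

Taking $s=\lfloor(n-1)/16\rfloor$ gives a lower bound of $\Omega(n)$. Thus overlap on the relevant direction, even with constant $\gamma$, is not enough: the shift must also be low-dimensional.

Unlabeled test data are also essential to the polynomial sample bound. The proof is a standard calculation with two Gaussians, and appears in the appendix.

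**Claim 1.** *Suppose a learner receives only $m$ training examples and $\ell\ge1$ labeled test examples. Suppose it achieves test error at most $1/16$ with probability at least $3/4$ whenever the test labels are given by a halfspace explanation with $s=1$, $r=1$, $\gamma=1/3$ and $\alpha=0$. Then $\ell=\Omega\bigl(n/\log^2(m+\ell+1)\bigr)$. This holds already for a known class of $2^{n-1}$ models.*

## 7 Open Problems

We have shown that a low-dimensional shift leaves only polynomially many rival hypotheses, even when no basis is distinguished. Several questions remain.

**Unbounded relevant variables.** For general inner functions we assumed that $Wx$ is bounded. Does a polynomial list exist when $Wx$ is merely subgaussian? For halfspaces, can the dependence on $\gamma$ be removed entirely?

**The exponent.** Our upper bound is roughly quadratic in $s$, and our lower bound is linear. The lower bound also uses $r<1$. When the marginals match exactly, is the list size independent of $n$?

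**Noise and algorithms.** Our proof needs polynomially many hypotheses to agree simultaneously on most training points. Is there an agnostic version that tolerates constant training error? Can the list be found efficiently for halfspaces?

## A Proof of Claim 1

Let $d=n-1$ and $L=\sqrt{8\ln(200(m+\ell+1))}$. Choose $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $y$ be a random sign, and let $\xi$ be a standard Gaussian in $\mathbb R^d$ conditioned on $|v\cdot\xi|\le L/2$. Training inputs are $(y,\xi)$ and test inputs are $(0,\xi+yLv)$, both labeled by $y$. Take
$$w=\tfrac23(1,v/L),\qquad U=\mathrm{span}\{(1,-Lv)\}.$$
Then $w$ vanishes on $U$, the two distributions coincide modulo $U$, and $y\,(w\cdot x)\in[1/3,1]$. So this is an explanation with the stated parameters.

Consider the learner's data together with one fresh test example. Removing the conditioning on $\xi$ changes their joint distribution by at most $2(m+\ell+1)e^{-L^2/8}=1/100$ in total variation. After this change, the training data are independent of $v$. The labeled test data have the sufficient statistic $Y=\sqrt\ell\,Lv+\mathcal N(0,I)$, and the fresh input is $X=yLv+\mathcal N(0,I)$.

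Suppose $\ell\le d/(200L^4)$. Put $a=L\sqrt{\ell/d}$ and $b=L/\sqrt d$, both of which are at most $1$. Given the fresh label $y$, the pairs $(Y_i,X_i)$ are independent across $i$. The marginals of $Y_i$ and $X_i$ do not depend on $y$, and the density of each pair relative to the product of its marginals is
$$1+y\tanh(aY_i)\tanh(bX_i).$$
Its $\chi^2$-divergence from that product is at most $a^2(1+a^2)\,b^2(1+b^2)\le4a^2b^2$. The total KL divergence is therefore at most $4\ell L^4/d\le1/50$.

By Pinsker's inequality, for either value of $y$, the law of $(Y,X)$ is within $1/10$ of a law that does not depend on $y$. So in the original problem, the learner's expected test error is at least $1/2-1/10-1/100=0.39$. But its guarantee implies expected error at most $1/16+1/4<0.39$. Hence $\ell>d/(200L^4)$. ∎
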